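# On the Coexistence of Energy Harvesting Users with Private Batteries: Five Laws for the Stability Region

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a slotted network of energy harvesting nodes that may pay for listening as well as for transmitting. Each node has finitely many actions and a battery of size $B$ that only it can read. Harvests are bounded, i.i.d. and independent across nodes. The nodes can inform one another only through the effect of their actions on the feedback. We ask how fast the stability region, taken over all distributed protocols, approaches a given point of its infinite-battery limit. When all nodes hear the same feedback, exactly five laws occur: the gap is $O(e^{-cB})$, $\Theta(1/B^2)$, $\Theta(\log B/B^2)$, $\Theta(\log^2B/B^2)$ or $\Theta(1/B)$. A finite test identifies the law for any number of nodes and any topology. When observations differ between nodes, and changes in their joint law are visible in the marginals, we determine the gap up to a factor $\log^2B$ or show that it is exponentially small. Finally, we find the exact coefficient of $1/B^2$ for a protocol-following primary user that shares a perfectly sensed collision channel with almost fully loaded secondary users.

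## I. Introduction

Users of a shared channel must agree on who transmits and who listens in each slot. When they harvest their energy, the best choice depends on battery levels that fluctuate at random and are known only locally. Reporting these levels consumes the same slots and energy that the reports are meant to save.

El Shafie, Khattab, El-Keyi and Nafie [1] studied a primary user (PU) assisted by an energy harvesting secondary user (SU), which spends energy on both decoding and transmission. They bounded the stability region, and argued against treating the energy queue as decoupled from the other queues. Their model has one infinite battery, perfect sensing, and error-free feedback heard by every node. With finite batteries, it is no longer clear how much of the region survives, or how the answer depends on the feedback.

Finite batteries have been analyzed in particular cooperative and random access systems [2], [3]. For general networks, Huang and Neely [4] achieve a utility loss $O(\epsilon)$ with batteries of size $O(1/\epsilon)$, and of size $O(\log^2(1/\epsilon))$ under a condition on the dual problem. When links interfere, their power allocation uses the states of several nodes jointly. Srivastava and Koksal [5] give a single-node policy with loss $\Theta(\log^2B/B^2)$ for smooth utilities.

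Access based on local battery information is optimized in [6], [7]. Doshi and Vaze [8] consider a link whose two ends harvest energy, and obtain a factor-two approximation for unit batteries. Closest to our question, Sharma, Murthy and Vaze [9], [10] show that uncoordinated policies are asymptotically optimal on links and multiple access channels with decoding costs. They also study occasional one-bit feedback. To our knowledge, the optimal rate of convergence over all distributed protocols has not been determined.

Several ideas below come from other fields. Threshold-triggered actions on a random walk occur at an inverse-square rate [11], [12], a fact that Mendelson and Kuang [13] apply to load balancing. We use Burnashev's zero-error feedback signalling [14], and repeated correction in the spirit of [15], [16]. The obstruction behind our $1/B$ law resembles a decentralized fixed mode [17].

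Our contributions, for the model of Section II, are the following.

- For public feedback, we prove that the finite-battery gap obeys one of five laws, and we give the test that selects it (Theorem 1). The converses cover all protocols, including those that signal through silence, timing or collisions.
- We identify the effect of costly listening. If a node that needs to report can be heard only when others leave the optimal schedule, the gap grows from $1/B^2$ to $\log B/B^2$. If no observation can rule out any of its actions, the gap grows to $\log^2B/B^2$.
- For node-dependent observations that satisfy condition (M) below, we show that the only polynomial exponents are $1$ and $2$, and we determine which one applies (Theorem 2).
- For the network of [1] with any number of almost fully loaded SUs, we find the exact leading term of the primary loss (Theorem 3).

Our inner bounds assume that every node follows the protocol. A PU must therefore either take part in the protocol or have exogenous i.i.d. activity. We do not prove inner bounds under the strict queue-based priority rule of [1].

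Section II describes the model. Section III states the classification and proves the outer and inner bounds. Section IV treats the cognitive network, and Section V concludes.

## II. System Model

**Actions and energy.** The nodes form the set $N=\{1,\dots,n\}$. Each slot begins with a state $a_0$ that all nodes see, such as a fading state or the activity of a licensed system. The states are i.i.d. on a finite set with law $\pi>0$. Node $i$ then chooses an action $a_i$ from a finite set. We call $a=(a_0,a_1,\dots,a_n)$ the joint action. For $D\subseteq N$, the vector $a_{-D}$ consists of $a_0$ and the actions of the nodes outside $D$.

Action $a_i$ costs $e_i(a_i)\in\{0,1,\dots,\bar e\}$ energy packets, and sleeping costs nothing. The harvests $H_i^t$ are bounded, nonconstant, nonnegative integer random variables with mean $\rho_i$. They are i.i.d. over time, and independent across nodes and of the states. The batteries start empty and obey

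$$
e_i(a_i^t)\le E_i^t,\qquad E_i^{t+1}=\min\{E_i^t-e_i(a_i^t)+H_i^t,\;B\}. \tag{1}
$$

A mains-powered node is represented by $e_i\equiv0$.

**Information.** At the end of a slot, node $i$ observes $Y_i$. The vector $(Y_1,\dots,Y_n)$ takes finitely many values and is drawn afresh from a law $W(\cdot\mid a)$. The feedback is *public* if $Y_1=\dots=Y_n$, as in [1].

In a *protocol*, the action of node $i$ is a function of the states so far, its own past harvests and observations, a private random seed and a common random seed. A node may also use its own exogenous data arrivals, which we count as part of its seed. Anything else that it reacts to, such as acknowledgements or packet headers, must be included in $W$. All statistics are known to the designer.

**Traffic.** Finitely many flows have bounded i.i.d. arrivals, independent of everything else, with mean vector $\lambda$. Under joint action $a$, link $l$ can carry a bounded random number of packets with mean $\mu_l(a)$. These numbers are drawn together with the observations. Data buffers are infinite, and dummy packets are allowed. The network is stable if its data queues are bounded in probability. The stability region $\Lambda_B$ is the closure of the set of rate vectors that can be stabilized.

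Let $P(\lambda)$ be the polytope of distributions $\alpha$ on joint actions that satisfy three conditions:

- The state has marginal $\pi$.
- $\sum_a\alpha(a)e_i(a_i)\le\rho_i$ for every $i$.
- $\lambda$ can be routed with load at most $\sum_a\alpha(a)\mu_l(a)$ on every link $l$.

Put $\Lambda_\infty=\{\lambda:P(\lambda)\ne\emptyset\}$. If a protocol stabilizes $\lambda$, conservation of packets and energy places every limit point of its mean action frequencies in $P(\lambda)$. Hence $\Lambda_B\subseteq\Lambda_\infty$. We fix $\lambda\in\Lambda_\infty$ and study the gap

$$
\delta_B=\operatorname{dist}(\lambda,\Lambda_B).
$$

Throughout, $B$ is large. The positive constants $c,C$ may depend on the network and on $\lambda$, but not on $B$.

## III. Stability Analysis of the System

Let $Z$ be the set of joint actions that have positive probability under some $\alpha\in P(\lambda)$. Call node $i$ *tight* if its energy constraint is an equality for every $\alpha\in P(\lambda)$, and let $T$ be the set of tight nodes. Fix $\alpha^*$ in the relative interior of $P(\lambda)$. Its support is $Z$, and it leaves spare energy at every node outside $T$.

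*Definition.* A set $D\subseteq N$ is *self-sufficient* if the vectors

$$
\big(e_i(a_i')-e_i(a_i)\big)_{i\in D\cap T},\qquad a,a'\in Z,\quad a_{-D}=a'_{-D},
$$

span $\mathbb R^{D\cap T}$. Such a set can steer its tight batteries within $Z$ without help from the other nodes.

### A. The convergence laws

Suppose that the feedback is public. A *switch* of node $i$ is a pair $a,a'$ that differ only in the action of node $i$. The *type* of a tight node is given by the first row of Table I that applies to it.

**Table I. Types and laws.**

| Type | The node has a switch such that | Meaning | Law |
|---|---|---|---|
| 0 | $a,a'\in Z$, and they differ in energy cost or in feedback law | It adjusts or signals for free | $O(e^{-cB})$ |
| 1 | $a\in Z$, and the feedback laws differ | It can interrupt | $\Theta(1/B^2)$ |
| 2 | the feedback laws have different supports | It can be polled with certainty | $\Theta(\log B/B^2)$ |
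| 3 | the feedback laws differ | It can be polled only through noise | $\Theta(\log^2B/B^2)$ |
| 4 | (none of the above) | It cannot be heard | $\Theta(1/B)$ |

**Theorem 1.** *Let the feedback be public. Put $\kappa=4$ if $N$ is not self-sufficient. Otherwise let $\kappa$ be the largest type of a tight node, with $\kappa=0$ if $T$ is empty. Then $\delta_B$ obeys the law in row $\kappa$ of Table I.*

Section IV shows that all five laws occur with two users. By comparison, a central controller that sees all harvests achieves $O(e^{-cB})$ whenever $N$ is self-sufficient, by Lemma 4 with exact estimates. The three middle laws are thus due entirely to the privacy of the batteries.

For general observations, call $D$ *sealed* if $(Y_j)_{j\notin D}$ has the same law under any two joint actions with $a_{-D}=a'_{-D}$. Call $D$ *quiet* if this holds whenever both joint actions lie in $Z$. Every sealed set is quiet, and $N$ is sealed. We use the following condition.

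**(M)** If $a_{-D}=a'_{-D}$ and each $Y_j$, $j\notin D$, has the same law under $a$ and $a'$, then so does the vector $(Y_j)_{j\notin D}$.

Condition (M) holds in every two-node network. It also holds when the observations consist of a public part and of private parts that are independent given the joint action and the public part.

**Theorem 2.** *Assume (M).*

*(a) If some sealed set is not self-sufficient, then $\delta_B=\Theta(1/B)$.*

*(b) If every quiet set is self-sufficient, then $\delta_B=O(e^{-cB})$.*

*(c) In all other cases, $c/B^2\le\delta_B\le C\log^2B/B^2$.*

Both ends of (c) are attained, by Theorem 1.

We first reduce the problem to action frequencies. The *waste* $K$ of a time window is the number of slots whose joint action is outside $Z$, plus the number of energy packets that tight nodes lose to overflow.

**Lemma 1.** *(a) If every protocol has $\mathbb EK\ge K_0$ in every window of $\tau$ slots, then $\delta_B\ge cK_0/\tau$.*

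*(b) If a protocol of finite duration has mean action frequencies $\alpha$, then $\delta_B\le C\|\alpha-\alpha^*\|$.*

*Proof.* (a) Let a protocol stabilize $\lambda'$, and let $\alpha'\in P(\lambda')$ be a limit point of its mean frequencies. Along the same subsequence, the mean waste per slot tends to

$$
w(\alpha')=\sum_{a\notin Z}\alpha'(a)+\sum_{i\in T}\Big(\rho_i-\sum_a\alpha'(a)e_i(a_i)\Big).
$$

Thus $w(\alpha')\ge K_0/\tau$. Hoffman's theorem [18] bounds the distance to a nonempty polyhedron by a constant times the violation of its defining inequalities. Applied to the frequencies and path flows, it gives $\alpha\in P(\lambda)$ with $\|\alpha-\alpha'\|\le C\|\lambda-\lambda'\|$. Since $w$ is affine and $w(\alpha)=0$, the claim follows.

(b) Repeat the protocol in independent rounds, ignoring leftover energy. For any $x>\|\alpha-\alpha^*\|$, scale the path flows of $\lambda$ by $(1-Cx)^+$. Every link that carries flow then has spare capacity, which we divide at random among its paths. Each path is a tandem of queues with i.i.d. arrivals and services per round, and each mean service exceeds the mean arrival. Such a tandem is stable by Loynes' theorem [19]. ∎

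### B. Outer bound on the stability region

**Lemma 2.** *Suppose that $D$ is not self-sufficient.*

*(a) If $D$ is sealed, then $\delta_B\ge c/B$.*

*(b) If $D$ is quiet, then $\delta_B\ge c/B^2$.*

*(c) If the feedback is public and $D=\{i\}$ has type at least 2, then $\delta_B\ge c\log B/B^2$.*

*(d) If moreover its type is at least 3, then $\delta_B\ge c\log^2B/B^2$.*

*Proof.* There is a vector $\theta\in\mathbb R^{D\cap T}$ with $\|\theta\|_1=1$ that is orthogonal to all vectors in the definition of self-sufficiency. Hence

$$
\sum_i\theta_ie_i(a_i)=g(a_{-D})\qquad(a\in Z)
$$

for some function $g$, which we extend by zero.

Fix a window of $\tau$ slots, and condition on all seeds and on everything before the window. Let $V$ be the *outside view* of the window: the states, and the harvests and observations of the nodes outside $D$. Define

$$
X=\sum_t\sum_i\theta_iH_i^t,\qquad G=\sum_tg(a^t_{-D}).
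$$

The outside actions are determined by $V$, so $G=G(V)$. Each battery changes by at most $B$ over the window. The energy balance therefore gives

$$
|X-G(V)|\le B+C_0K,\qquad C_0=2\bar e+1. \tag{2}
$$

We need a lower bound on the fluctuations of $X$. Let $\sigma^2>0$ be its variance per slot. For an integer $m\ge1$, take

$$
b=\big\lceil(2B/(\sigma m))^2\big\rceil,\qquad \tau=mb.
$$

If $B/m$ is large, then $\tau=\Theta(B^2/m)$. By the central limit theorem, a sum over $b$ slots exceeds its mean by $\sigma\sqrt b\ge2B/m$ with probability at least $1/10$. The same holds for a deviation below the mean. Requiring all $m$ sums to deviate in the same direction gives

$$
\Pr\{|X-x|\ge2B\}\ge10^{-m}\qquad\text{for every real }x. \tag{3}
$$

(a) Take $m=1$. The law of the outside observations depends only on $a_{-D}$, so $V$ is independent of $X$. By (2) and (3), $\mathbb EK\ge B/(10C_0)$. Apply Lemma 1(a).

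(b) Take $m=1$. For $a\in Z$, write the law of the outside observations as $\widetilde W(\cdot\mid a_{-D})$, and extend $\widetilde W$ arbitrarily. Construct a view $\widetilde V$ by following the real run until the first slot whose joint action is outside $Z$. From that slot on, let the outside nodes continue with observations drawn from $\widetilde W$.

Given the past and all harvests, each observation in $\widetilde V$ has the law prescribed by $\widetilde W$. Hence $\widetilde V$ is independent of $X$. If $K=0$, then $\widetilde V=V$ and $|X-G(\widetilde V)|\le B$. By (3), $\Pr\{K\ge1\}\ge1/10$. Apply Lemma 1(a).

(c), (d) Call a slot a *poll* if $a_{-i}$ is not part of any joint action in $Z$. The number of polls is a function of $V$ and is at most $K$. Since the type is at least 2, the feedback law in a slot that is not a poll does not depend on $a_i$.

Let $\gamma$ be the smallest positive entry of $W$. If the type is at least 3, then for each $y$ and $a_{-i}$ the probability $W(y\mid a)$ either vanishes for all $a_i$ or lies in $[\gamma,1]$ for all $a_i$.

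Let $h$ be the harvest sequence of node $i$ in the window. The probability $\Pr\{V=v\mid h\}$ is a factor independent of $h$ times $\prod_tW(y^t\mid a^t)$. In this product only the actions $a_i^t$ depend on $h$. Comparing two values of $h$ and averaging over one of them, we obtain

$$
\Pr\{V=v\mid h\}\ge\gamma^r\Pr\{V=v\} \tag{4}
$$

for every view $v$ with at most $r$ polls. Here $r=0$ in case (c), and $r$ is arbitrary in case (d).

Take $m=\lfloor c_1\log B\rfloor$, with $c_1>0$ so small that $(\gamma/10)^m\ge B^{-1/2}$. In case (d), take $r=m$. Suppose that $\mathbb EK\le(r+1)/2$. By Markov's inequality, there are at most $r$ polls with probability at least $1/2$. Combining (3) and (4),

$$
\Pr\{|X-G(V)|\ge2B\}\ge\tfrac12\gamma^r10^{-m}\ge\tfrac12B^{-1/2}.
$$

Now (2) gives $\mathbb EK\ge\sqrt B/(2C_0)$, a contradiction for large $B$. Thus $\mathbb EK>(r+1)/2$ in every window of $\Theta(B^2/\log B)$ slots, and Lemma 1(a) applies. ∎

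### C. Inner bound on the stability region

Using the common seed, give slot $t$ a *label* $z^t$ drawn from $\alpha^*$ conditioned on the current state. The labels are i.i.d. with law $\alpha^*$. Unless stated otherwise, node $i$ plays $z_i^t$.

**Lemma 3.** *In every network, $\delta_B\le C/B$.*

*Proof.* Let node $i$ follow the label when $E_i^t\ge\bar e$ and sleep otherwise. For $U^t=B-E_i^t$, equation (1) and the energy constraint on $\alpha^*$ give

$$
\mathbb E\big[(U^{t+1})^2-(U^t)^2\big]\le C-2\rho_i(B-\bar e)\Pr\{E_i^t<\bar e\}.
$$

Summing over $B^2$ slots shows that the node departs from the labels in a mean fraction $O(1/B)$ of them. Apply Lemma 1(b). ∎

#### 1) Steering the batteries

Suppose that each tight node $i$ belongs to a self-sufficient set $D_i$, called its *team*. The spanning vectors have integer entries, so a positive integer multiple of the $i$th unit vector is a sum of them. This gives an integer $q\ge1$ and a finite list of pairs $a,a'\in Z$ that agree outside $D_i$. Replacing $a$ by $a'$ once for every pair raises the consumption of node $i$ by $q$, and leaves that of every other tight node unchanged.

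We call this operation an *exchange*, and denote its effect on the action counts by $\xi_i$. A reverse exchange has effect $-\xi_i$. Nodes outside the team need not know which of the two is performed. By repeating the lists, we may use the same $q$ for all $i$.

A round begins with $CB$ slots in which all nodes sleep and charge. It continues with $M$ frames of $L=\lfloor\varepsilon B\rfloor$ slots. Put $J=\lfloor\eta L\rfloor$. We first choose $\eta$, and then $\varepsilon$, as small positive constants. Define

$$
S_i(s)=\sum_{t\text{ in the first }s\text{ frames}}\big(H_i^t-e_i(z_i^t)\big).
$$

For $i\in T$, this is a sum of bounded i.i.d. variables of mean zero, and node $i$ knows it.

The frame that follows frame $s$ has three phases. It is cut into a fixed number of nearly equal blocks, so that each signalling stage, exchange pair and repayment has a block of its own.

1. *Signalling.* Each tight node $i$ conveys an estimate $\widehat S_i(s)$ to its team. The *overhead* of the frame is the $\ell_1$ distance between the counts of the joint actions played in this phase and the counts of their labels.
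2. *Exchange.* Starting from $R_i(0)=0$, the team performs $J$ exchanges if $\widehat S_i(s)\ge R_i(s)$, and $J$ reverse exchanges otherwise. It sets $R_i(s+1)=R_i(s)\pm qJ$ accordingly.
3. *Repayment.* A tight node that spent $x>0$ packets more than its labels prescribed in the first phase sleeps in $x$ slots whose labels would cost it energy. Such labels exist because the node is tight. Any net saving from signalling and repayment is written off.

Each tight node keeps a book level, which starts at $\lfloor B/2\rfloor$ and excludes written-off energy. As long as the book level is at most $B$, the true level is at least the book level.

We analyze an ideal run in which all prescribed actions are carried out regardless of energy. In the real run, a node that cannot pay sleeps. Let $\mathcal G$ be the event that the following hold in the ideal run.

- **(G1)** Charging brings every battery to at least $B/2$. Every label occurs at least $J$ times in every block. For every node $j$, each one-frame increment of $S_j$ is within $J$ of its mean.
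- **(G2)** All members of each team $D_i$ always hold the same estimate, and $|\widehat S_i-S_i|\le7\varepsilon B$. The overhead of each frame is at most $\sqrt B$.

For small $\eta$, Hoeffding's inequality shows that (G1) fails with probability $O(Me^{-cB})$. Let $\Gamma$ be the total overhead of the round.

**Lemma 4.**

$$
\delta_B\le C\left(\frac1M+\Pr\{\mathcal G^c\}+\frac{\mathbb E[\Gamma\,1_{\mathcal G}]}{MB}\right). \tag{5}
$$

*Proof.* On $\mathcal G$, we claim that

$$
|S_i(s)-R_i(s)|\le7\varepsilon B+2qJ\qquad\text{for all }s. \tag{6}
$$

If the left side is at most $7\varepsilon B$, it grows by at most $qJ+J$ in the next frame. Otherwise the exchanges have the correct sign, and its next value is at most the larger of its present value and $2qJ$. This proves (6) by induction.

The book level of a tight node after frame $s$ is $\lfloor B/2\rfloor+S_i(s)-R_i(s)$, and it moves by at most $CL$ within a frame. For small $\varepsilon$, it stays in $[B/4,3B/4]$.

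A node outside $T$ has a mean surplus of at least $cL$ per frame. Fluctuations, exchanges and signalling reduce this by at most $CJ$, so the surplus stays positive for small $\eta$. Its level after a frame is then at least the smaller of its previous level and $B-\bar eL$. Hence no node runs short of energy, and the real and ideal runs coincide on $\mathcal G$.

By (6), the vector of action counts on $\mathcal G$ equals

$$
(\text{label counts in the frames})+\frac1q\sum_{i\in T}S_i(M)\,\xi_i+O(B+\Gamma).
$$

The first term has mean $ML\alpha^*$, and the second has mean zero. These two terms and the actual counts are always $O(ML)$, so $\mathcal G^c$ affects the means by $O(ML\Pr\{\mathcal G^c\})$. Divide by the length $ML+O(B)$ of the round and apply Lemma 1(b). ∎

#### 2) Signalling schemes

Say that $D$ *reaches* $j\notin D$ if $Y_j$ has different laws under some $a,a'$ that agree outside $D$. It reaches $j$ *freely* if we can take $a,a'\in Z$.

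Suppose that all members of $D$ know a bit. They play $a$ in one group of $u$ slots and $a'$ in another, or the reverse, according to the bit. The other nodes play $a_{-D}$. Node $j$ then learns the bit with error probability $O(e^{-cu})$. In the free case we use slots labelled $a$ and $a'$, and the overhead is zero. Otherwise we use any label with the same state, and the overhead is at most $4u$.

Starting from $\{i\}$ and repeatedly adding a node that is reached, node $i$ can therefore inform the resulting set in fewer than $n$ stages. The four schemes below are numbered by the types that they serve. In Schemes 1–3 we take $M=B^2$.

**Scheme 0: free reports.** Suppose that the team is informed through free stages. In each frame, node $i$ sends the increment of $\lfloor S_i/(\varepsilon B)\rfloor$. This increment takes boundedly many values, so we can use $u=\Theta(B)$. The estimate is within $\varepsilon B$, the overhead is zero, and an error occurs with probability $O(Me^{-cB})$.

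**Scheme 3: noisy polls.** Now the stages need not be free. Put $F=\lfloor B/(C_1\log B)\rfloor$, with $C_1$ large. By Hoeffding's inequality and a union bound, with probability $1-O(B^{-4})$ the walk $S_i$ moves by less than $\varepsilon B$ over every stretch of at most $F$ frames.

Once every $F$ frames, node $i$ sends the increment of $\lfloor S_i/(\varepsilon B)\rfloor$ since its last report. On the above event this lies in $\{-1,0,1\}$, and the estimate is always within $2\varepsilon B$. With $u=\lceil C_1\log B\rceil$, decoding errors have total probability $O(B^{-4})$. The last term of (5) is

$$
O\big(\log B/(FB)\big)=O(\log^2B/B^2).
$$

**Scheme 2: conclusive polls.** Let the feedback be public, and let node $i$ have a switch with $W(y\mid a)>0=W(y\mid a')$ for some $y$. We keep the reports of Scheme 3 but send each bit as in [14]. In successive pairs of slots, node $i$ produces $(a,a')$ or $(a',a)$, according to the bit, until $y$ appears. The position of $y$ in its pair reveals the bit to everybody.

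The mean number of pairs is $O(1)$. Stopping after $C_1\log B$ pairs adds failure probability $O(B^{-4})$ per round. The last term of (5) is now

$$
O\big(1/(FB)\big)=O(\log B/B^2).
$$

**Scheme 1: interrupts.** Let the feedback be public, and let node $i$ have a switch $a,a'$ with $a\in Z$ and different feedback laws. We must track $S_i$ reliably over a noisy channel, at mean cost $O(1)$ per $B^2$ slots.

*Sending a bit.* A *flag of strength $r$* consists of $C_2r$ slots labelled $a$. Node $i$ raises the flag by playing $a_i'$ in all of them. For large $C_2$, a common test detects whether it was raised, with error probability at most $8^{-r}$ in either case. A flag that is not raised has no overhead.

To send a bit *at level $k$*, use flags of strengths $k,k+1,\dots,r^*$, where $r^*=\lceil4\log_2B\rceil$. The current public value is the parity of the number of flags detected so far. Node $i$ raises the next flag exactly when this value differs from its bit.

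After each flag, the value is wrong only if the test of that flag erred. The final error probability is therefore at most $8^{-r^*}\le B^{-12}$. Also, a flag of strength $r>k$ is raised with probability at most $8^{-(r-1)}$. The mean overhead is thus $O(k)$ for a one and $O(k8^{-k})$ for a zero.

*Sending an integer.* An integer $x$ is sent as $|x|$ ones, then a zero, and then a sign bit if $x\ne0$. Node i sees any decoding error, and stops signalling if one occurs. The mean overhead at level $k$ is

$$
O\big(k|x|+k8^{-k}\big). \tag{7}
$$

*Tracking the walk.* Group the frames into epochs of $2^d$ frames, where $d=\lfloor\log_2B\rfloor$. An epoch has $\Theta(B^2)$ slots. Put $\Delta_k=\varepsilon B\,2^{-k/4}$.

- For $1\le k\le d$, divide each epoch into $2^k$ equal intervals. After such an interval $I$, node $i$ sends an integer $x_I$ at level $k$. This is the increment of $S_i$ over $I$, divided by $\Delta_k$ and rounded toward zero.
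- After each epoch, it sends the increment of $\lfloor S_i/\Delta_0\rfloor$ at level 1.

The elapsed part of an epoch is a disjoint union of at most one completed interval of each level. Adding their reports to the estimate at the start of the epoch gives an error of at most

$$
\sum_{k\ge0}\Delta_k<7\varepsilon B.
$$

A sum of $t$ bounded i.i.d. centered variables has eighth moment $O(t^4)$. Rounding a real number $v$ toward zero gives an integer of absolute value at most $v^8$. Hence, at level $k$,

$$
\mathbb E|x_I|\le C\,\frac{(B^22^{-k})^4}{\Delta_k^8}\le C\,4^{-k}.
$$

The integer sent after an epoch has mean absolute value $O(1)$. By (7), the mean overhead per epoch is

$$
O(1)+C\sum_{k\ge1}2^kk\,(4^{-k}+8^{-k})=O(1).
$$

By Hoeffding's inequality, all integers in the round have absolute value at most $\log B$, with probability $1-O(B^{-4})$. Each frame then needs only $O(\log^4B)$ signalling slots, and decoding errors have total probability $O(B^{-4})$. Thus (G2) holds with probability $1-O(B^{-4})$, and the last term of (5) is $O(1/B^2)$.

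### D. Proofs of the main theorems

*Proof of Theorem 1.* If a tight node $i$ has type at least 1, then $\{i\}$ is quiet and is not self-sufficient. If it has type 4, then $\{i\}$ is also sealed. The set $N$ is always sealed. Lemma 2 therefore gives every claimed lower bound.

For $\kappa=4$, the upper bound is Lemma 3. Let $\kappa\le3$, so that $N$ is self-sufficient. A tight node with a switch in $Z$ that changes its energy cost is its own team and needs no signalling. Every other tight node takes $N$ as its team and uses the scheme of its type.

For $\kappa\in\{1,2,3\}$, apply (5) with $M=B^2$. For $\kappa=0$, there is no overhead and $\Pr\{\mathcal G^c\}=O(Me^{-cB})$, so we take $M=\lceil e^{cB/2}\rceil$. ∎

*Proof of Theorem 2.* Part (a) follows from Lemmas 2(a) and 3.

For (b), grow $D_i$ from $\{i\}$ by adding freely reached nodes until none remains. By (M), the final set is quiet, and so it is self-sufficient. Use Scheme 0 as above.

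In (c), some quiet set is not self-sufficient, so Lemma 2(b) gives the lower bound. For the upper bound, grow $D_i$ by adding all reached nodes. By (M), the final set is sealed, and so it is self-sufficient. Use Scheme 3 in (5). ∎

## IV. Results for the Cognitive Network

Consider the network of [1], with a mains-powered PU that follows the protocol and with one or more SUs. There is no random state. The PU transmits or stays idle. SU $i$ has Bernoulli harvests of rate $\rho_i$, where $\sum_i\rho_i<1$. It may sleep, listen to the PU, relay a packet or send its own packet. Each action except sleeping costs one energy packet.

Simultaneous transmissions collide. A lone primary transmission reaches its destination with probability $p>0$, and a lone transmission of SU $i$'s own packet succeeds with probability $p_i>0$.

Consider the corner point

$$
\lambda_{\rm p}=p\Big(1-\sum_i\rho_i\Big),\qquad\lambda_i=p_i\rho_i.
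$$

Here every SU needs all its energy for its own packets, and the PU needs every remaining slot. So $Z$ consists of the joint actions in which one user sends its own packet and the others sleep. All SUs are tight, and $N$ is self-sufficient. No SU has type 0, because any two members of $Z$ differ at two nodes.

### A. All five laws with one secondary user

To model costly listening, give the PU an additional action, *poll*. A poll slot carries no data. In it, the PU announces a detection with probability $P_{\rm d}$ if the SU transmits, and with probability $P_{\rm f}$ otherwise. Theorem 1 gives Table II.

**Table II. The gap at the corner point.**

| Feedback available to the protocol | Type | Gap |
|---|---|---|
| Public acknowledgements, as in [1] | 1 | $\Theta(1/B^2)$ |
| Polls only, $0=P_{\rm f}<P_{\rm d}$ | 2 | $\Theta(\log B/B^2)$ |
| Polls only, $0<P_{\rm f}<P_{\rm d}<1$ | 3 | $\Theta(\log^2B/B^2)$ |
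| None | 4 | $\Theta(1/B)$ |

Now take any rate pair supported by a distribution in which the SU listens to some primary transmissions and sleeps during others. In the notation of [1], this means $0<f<1$. The SU is then either not tight or of type 0, so the gap is $O(e^{-cB})$ under each of these feedback models. The admission decision lets the SU regulate its battery without informing the PU.

### B. The exact coefficient under perfect sensing

**Theorem 3.** *Consider the network above, without polls and with any fixed number of SUs. Suppose that the feedback is public and reveals whether anyone transmitted. If SU $i$ has arrival rate $p_i(\rho_i-B^{-3})$ for every $i$, then the supremum of the stabilizable primary rates is*

$$
p\Big(1-\sum_i\rho_i\Big)-\frac{4p+o(1)}{B^2}\sum_i\rho_i(1-\rho_i).
$$

For example, the values $p=0.8$ and $\rho_1=0.8$ used in [1] give $0.16-(0.512+o(1))/B^2$.

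*Proof.* Write $\sigma_i^2=\rho_i(1-\rho_i)$.

*Outer bound.* Take all frequencies along a common convergent subsequence. Stability of the SUs forces overflows, listening, relaying and collisions to have frequency $O(B^{-3})$. If empty slots have frequency $\omega$, then

$$
\lambda_{\rm p}\le p\Big(1-\sum_i\rho_i-\omega\Big)+O(B^{-3}). \tag{8}
$$

Condition on the seeds and on all past joint actions and observations. The likelihood of this history factorizes over the harvest sequences of the nodes. The nodes therefore transmit independently in the next slot, with probabilities $x_j$.

Call a node $o$ with the largest $x_j$ the *owner* of the slot. A *deviation* is silence by the owner or a transmission by another node. Put $v=\sum_{j\ne o}x_j$. The conditional mean number of deviations is

$$
1-x_o+v\le\Pr\{\text{empty}\}+2v.
$$

If $x_o\ge B^{-1/2}$, then $v\le n\sqrt B\Pr\{\text{collision}\}$. Otherwise $\Pr\{\text{empty}\}\ge1/2$ and $v\le2nB^{-1/2}\Pr\{\text{empty}\}$. Thus deviations have frequency at most $(1+o(1))\omega+O(B^{-5/2})$.

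Call a slot *exceptional* for SU $i$ if this SU deviates, listens, relays or overflows. Start after an exceptional slot, and fix all randomness except the future harvests of SU $i$. Until the next exceptional slot, the SU sends its own packet when it is the owner and sleeps otherwise. The joint actions therefore follow a fixed sequence. During this time, its cumulative harvest must stay in a fixed sequence of intervals of length $B$.

We bound the mean exit time uniformly over all such sequences. Fix $u>0$ and sample the walk at finitely many equally spaced times up to $uB^2$. The multivariate central limit theorem applies uniformly over boxes. By Anderson's inequality [20], a centered Gaussian vector is at least as likely to lie in a centered box as in any translate of it. Refining the sampling gives

$$
\limsup_{B\to\infty}\ \sup\ \Pr\{\text{exit time}>uB^2\}\le\Pr\Big\{\sup_{t\le u}|\sigma_i\beta_t|\le\tfrac12\Big\},
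$$

where $\beta$ is standard Brownian motion.

By (3) with $m=1$, the survival probabilities decay geometrically in $u$, uniformly in $B$. We may therefore integrate over $u$. The right side integrates to $1/(4\sigma_i^2)$, so the conditional mean time to the next exceptional slot is at most $(1+o(1))B^2/(4\sigma_i^2)$.

Exceptional slots for SU $i$ thus have frequency at least $(4-o(1))\sigma_i^2/B^2$. Summing over $i$ gives $\omega\ge(4-o(1))\sum_i\sigma_i^2/B^2$, and (8) completes the outer bound.

*Inner bound.* Any finite list of frequencies is realized by a deterministic schedule whose counts have bounded error [21]. Use such a schedule with frequency $\rho_i$ for SU $i$. Split the primary slots into one class of positive frequency for each SU.

Work in rounds of $B^5$ slots, each beginning with $O(B)$ charging slots and book levels $\lfloor B/2\rfloor$. Fix a small $\varepsilon>0$. When the level of SU $i$ leaves $(\varepsilon B,(1-\varepsilon)B)$, it skips one of its next two slots. The parity of that slot among its own slots tells everybody which threshold was reached.

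The users then transfer $\lfloor(\frac12-\varepsilon)B\rfloor$ slots. If the level is high, SU $i$ takes the next slots of its primary class. If it is low, the PU takes the next slots of SU $i$. A transfer lasts $O(B)$ slots, during which SU $i$ does not signal.

Except with probability $O(e^{-cB})$ per round, no book level leaves $[0,B]$, and every transfer ends within $\varepsilon B$ of $B/2$. Each SU therefore transmits alone with mean frequency $\rho_i+O(B^{-4})$, which suffices for its arrivals.

Before the next skip, the centered harvest walk must move by $(\frac12-3\varepsilon)B$. The time needed has mean at least $(\frac12-3\varepsilon)^2B^2/\sigma_i^2$ and second moment $O(B^4)$. For i.i.d. times $\zeta$, the mean number of renewals by time $t$ is at most $t/\mathbb E\zeta+\mathbb E\zeta^2/(\mathbb E\zeta)^2$ [22]. Hence the PU transmits alone with mean frequency at least

$$
1-\sum_i\rho_i-\frac{\sum_i\sigma_i^2}{(\frac12-3\varepsilon)^2B^2}-O(B^{-4}).
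$$

Repeat the rounds as in Lemma 1(b), and let $\varepsilon\to0$. ∎

## V. Conclusions

We have determined the order of the loss caused by finite private batteries in networks with finite action sets, independent i.i.d. harvests and public feedback. The battery size needed to come within $\epsilon$ of a given rate vector is one of

$$
O(\log(1/\epsilon)),\quad\Theta(\epsilon^{-1/2}),\quad\Theta\big(\epsilon^{-1/2}\log^{1/2}(1/\epsilon)\big),\quad\Theta\big(\epsilon^{-1/2}\log(1/\epsilon)\big),\quad\Theta(\epsilon^{-1}).
$$

Which one applies depends on whether the optimal schedule can absorb energy fluctuations, and on how each tight node can make itself heard.

For node-dependent observations satisfying (M), the polynomial exponent is determined, but the exact logarithmic factor remains open. Correlated harvests, continuous power control, and a PU with strict queue-based priority are also left for future work.

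## References

[1] A. El Shafie, T. Khattab, A. El-Keyi, and M. Nafie, "On the coexistence of a primary user with an energy harvesting secondary user: A case of cognitive cooperation," arXiv:1307.4744.

[2] M. A. Abd-Elmagid, T. ElBatt, K. G. Seddik, and O. Ercetin, "Stable throughput of cooperative cognitive networks with energy harvesting: Finite relay buffer and finite battery capacity," arXiv:1707.09681.

[3] J. Jeon and A. Ephremides, "On the stability of random multiple access with stochastic energy harvesting," arXiv:1112.5995.

[4] L. Huang and M. J. Neely, "Utility optimal scheduling in energy harvesting networks," arXiv:1012.1945.

[5] R. Srivastava and C. E. Koksal, "Basic performance limits and tradeoffs in energy harvesting sensor nodes with finite data and energy storage," arXiv:1009.0569.

[6] N. Michelusi and M. Zorzi, "Optimal adaptive random multiaccess in energy harvesting wireless sensor networks," arXiv:1410.4218.

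[7] A. Biason, S. Dey, and M. Zorzi, "A decentralized optimization framework for energy harvesting devices," arXiv:1701.02081.

[8] J. Doshi and R. Vaze, "Average throughput and approximate capacity of transmitter-receiver energy harvesting channel with fading," arXiv:1408.6385.

[9] M. K. Sharma, C. R. Murthy, and R. Vaze, "On distributed power control for uncoordinated dual energy harvesting links: Performance bounds and near-optimal policies," arXiv:1706.04442.

[10] M. K. Sharma, C. R. Murthy, and R. Vaze, "Asymptotically optimal uncoordinated power control policies for energy harvesting multiple access channels with decoding costs," *IEEE Trans. Commun.*, vol. 67, no. 3, pp. 2420–2435, 2019.

[11] M. H. Miller and D. Orr, "A model of the demand for money by firms," *Quart. J. Econ.*, vol. 80, 1966.

[12] K. J. Åström and B. Bernhardsson, "Comparison of Riemann and Lebesgue sampling for first order stochastic systems," in *Proc. IEEE CDC*, 2002.

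[13] G. Mendelson and X. Kuang, "Load balancing using sparse communication," arXiv:2206.02410.

[14] M. V. Burnashev, "Data transmission over a discrete channel with feedback: Random transmission time," *Probl. Inf. Transm.*, vol. 12, no. 4, 1976.

[15] H. Yamamoto and K. Itoh, "Asymptotic performance of a modified Schalkwijk–Barron scheme for channels with noiseless feedback," *IEEE Trans. Inf. Theory*, vol. 25, no. 6, 1979.

[16] A. Sahai and S. Mitter, "The necessity and sufficiency of anytime capacity for stabilization of a linear system over a noisy communication link, Part I," *IEEE Trans. Inf. Theory*, vol. 52, no. 8, 2006.

[17] S.-H. Wang and E. J. Davison, "On the stabilization of decentralized control systems," *IEEE Trans. Autom. Control*, vol. 18, no. 5, 1973.

[18] A. J. Hoffman, "On approximate solutions of systems of linear inequalities," *J. Res. Nat. Bur. Standards*, vol. 49, 1952.

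[19] R. M. Loynes, "The stability of a queue with non-independent inter-arrival and service times," *Proc. Cambridge Philos. Soc.*, vol. 58, 1962.

[20] T. W. Anderson, "The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities," *Proc. Amer. Math. Soc.*, vol. 6, 1955.

[21] R. Tijdeman, "The chairman assignment problem," *Discrete Math.*, vol. 32, 1980.

[22] G. Lorden, "On excess over the boundary," *Ann. Math. Statist.*, vol. 41, 1970.
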